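# Identifying Common Features Across Many Heavy-Tailed Sources at the Minimax Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous principal component analysis, one observes $K$ data sets with spiked covariance matrices and asks which principal components they share. Li, Zeng, Li and Li (2026) recover the number and locations of the common features when $K$ is fixed, the entries have more than four moments, and distinct features have absolute inner product at most $1-\eta$ for a fixed $\eta>0$. We determine how small $\eta$ can be. We allow dimension and sample sizes of order $n$, unknown bulk covariances, and up to $\exp(n^\kappa)$ sources. If the entries have $a>8/3$ moments, a trimmed matching procedure recovers the whole sharing pattern once $\eta\gg\sqrt{\log K/n}$. This rate is optimal even for Gaussian data. The exponent $8/3$ is sharp: for $2<a<8/3$ and $\log K=n^{o(1)}$, the minimax separation over linear models with independent entries is $n^{-(2-4/a)+o(1)}$, and the same procedure attains it. We also recover the dimensions of partially shared subspaces, simultaneously over groups of sources.

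**Keywords:** heterogeneous PCA, spiked covariance model, heavy tails, minimax separation

## 1 Introduction

When principal component analysis (PCA) is applied to related populations, some leading directions may be shared while others belong to a single source. This structure underlies common principal components (Flury, 1984) and personalized PCA (Shi and Al Kontar, 2024). Before pooling sources, one must decide which directions they share. The decision is delicate when the dimension is comparable to the sample sizes, because sample eigenvectors are then inconsistent.

Li, Zeng, Li and Li (2026), cited below as LZLL, compare bias-corrected inner products of sample eigenvectors. Their main theorem gives consistent recovery of the number and locations of the common features. It assumes a fixed number $K$ of sources, a fixed separation $\eta$, and i.i.d. entries with $a>4$ moments. The spikes must also remain above the phase transition when half of the sample is removed. Their proof controls the inner products to about $n^{2/a-1/2}$. They leave growing $K$ and partially shared subspaces open.

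Several other recent papers are close to this problem. Yoon et al. (2026) prove consistency of oracle rank and index estimators for two Gaussian sources with scalar bulks and fixed separation. Kim and Jung (2026) study a fixed number of signal matrices in white Gaussian noise. Their alignment test has power tending to one when one minus the cosine is much larger than $n^{-1/2}$. Bao et al. (2026) estimate overlaps between two signal matrices in heteroscedastic noise. Song, Yang and Ma (2026) and Agterberg (2026) obtain optimal rates for estimating a shared subspace. To our knowledge, the separation needed for exact identification with many sources, and its dependence on the tails, have not been determined.

Heavy tails create two obstacles. First, without a fourth moment the sample covariance matrix has spurious large eigenvalues (Bai, Silverstein and Yin, 1988). We remove these by trimming. Second, the remaining large entries can still move an eigenvector by about $\delta=n^{2/a-1}$ in a fixed direction, which far exceeds $n^{-1/2}$. We show that this first-order error cancels in the similarity of two equal features. Only a term of order $\delta^2$ survives, and $\delta^2\ll n^{-1/2}$ precisely when $a>8/3$.

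**Contributions.**

1. We prove exact recovery of the common features for every $a>2$, for $\log K\le n^\kappa$, and for spikes above the full-sample phase transition. For $a>8/3$, separation $\eta\gg\sqrt{\log K/n}$ suffices (Theorem 2).
2. We recover features and subspace dimensions that are shared by only some of the sources (Theorems 2 and 3).
3. We prove a minimax lower bound (Theorem 4). It matches the upper bound for $a>8/3$, and matches it up to a power of $\log(nK)$ for $2<a\le 8/3$.

Section 2 sets up the model, Section 3 describes the procedure, and Section 4 states the results. The proofs are in Appendix A.

## 2 Model Setup for Heterogeneous Data

Source $k\in[K]$ provides a $p\times n_k$ matrix $X_k$ whose columns have covariance
$$\Sigma_k=\sum_{i=1}^p\lambda_{ki}u_{ki}u_{ki}^\top,\qquad \lambda_{k1}\ge\dots\ge\lambda_{kp}\ge0 .$$
The first $r_k$ eigenvalues are the *spikes* (Johnstone, 2001), and their eigenvectors are the *features*. Write $P_k$ for the projector onto their span, and put $n=\min_k n_k$.

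When the spikes are simple, the *sharing pattern* is
$$\mathcal E=\{((k,j),(l,m)):\ k\ne l,\ j\le r_k,\ m\le r_l,\ u_{kj}=\pm u_{lm}\}.$$
The common features of LZLL are those present in every source. Their locations and number are
$$\mathcal A_k^{\rm s}=\{j:\ \text{for each }l\ne k\text{ there is }m\text{ with }((k,j),(l,m))\in\mathcal E\},\qquad r_{\rm s}=|\mathcal A_1^{\rm s}|.\tag{1}$$

Sources may also share a subspace without sharing eigenvectors. For a group $\mathcal I\subset[K]$ with $|\mathcal I|\ge2$, let
$$d_{\mathcal I}=\dim\bigcap_{k\in\mathcal I}\operatorname{range}P_k,\qquad \eta_{\mathcal I}=1-\lambda_{d_{\mathcal I}+1}\Big(\frac1{|\mathcal I|}\sum_{k\in\mathcal I}P_k\Big)>0 ,$$
where $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. Our targets are $r_k$, $\mathcal E$ and $d_{\mathcal I}$.

## 3 Methodology

The inputs are a moment exponent $a>2$ and a threshold $\gamma_n$. Put $a_*=\min(a,3)$ and $\tau=n^{2/a_*}$.

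### 3.1 Trimming and Estimation of the Number of Spikes

**Step 1.** Let $\mathrm{med}_k$ be the median squared norm of the first $\lceil\sqrt n\rceil$ columns of $X_k$. Discard these columns.

**Step 2.** For each other column $x$, draw an independent $\xi\sim\mathrm{Beta}(3,3)$. Retain $x$ if
$$|x|^2\le \mathrm{med}_k+\tau(\log^2n+\xi).$$
Let $N_k$ be the number of retained columns, and let $S_k=N_k^{-1}\sum_{\rm retained}xx^\top$. Denote its eigenpairs, in decreasing order, by $(\hat\lambda_{kj},\hat u_{kj})$.

**Step 3.** With $\max\emptyset=0$, set
$$\hat r_k=\max\{j\le\lceil\log n\rceil:\ \hat\lambda_{kj}-\hat\lambda_{k,j+1}>1/\log n\}.$$

Down-weighting observations of large norm is a familiar device in robust PCA (see Fan et al., 2019). Here the cutoff exceeds the typical squared norm only by $o(n)$, and $\xi$ makes the retention probability smooth. Step 3 is a gap rule in the spirit of Onatski (2010) and Passemier and Yao (2014).

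### 3.2 Identification of Common Features

We apply the correction factor of LZLL, which is related to the estimators of Mestre (2008), to the trimmed data. For $j\le\hat r_k$, let
$$\hat m_k(x)=-\frac{1-(p-\hat r_k)/N_k}{x}+\frac1{N_k}\sum_{i>\hat r_k}\frac1{\hat\lambda_{ki}-x},\qquad
\theta_{kj}^2=-\frac{\hat m_k(\hat\lambda_{kj})}{\hat\lambda_{kj}\hat m_k'(\hat\lambda_{kj})},\qquad \hat v_{kj}=\frac{\hat u_{kj}}{\theta_{kj}} .$$
Estimate the sharing pattern by
$$\hat{\mathcal E}=\{((k,j),(l,m)):\ k\ne l,\ j\le\hat r_k,\ m\le\hat r_l,\ |\langle\hat v_{kj},\hat v_{lm}\rangle|>1-\gamma_n\}.$$
Substituting $\hat{\mathcal E}$ in (1) gives $\hat{\mathcal A}_k^{\rm s}$ and $\hat r_{\rm s}$.

### 3.3 Dimensions of Partially Shared Subspaces

Let $\hat V_k=[\hat v_{k1},\dots,\hat v_{k\hat r_k}]$. For a group $\mathcal I$, let $\hat\Gamma_{\mathcal I}$ have diagonal blocks $I/|\mathcal I|$ and off-diagonal blocks $\hat V_k^\top\hat V_l/|\mathcal I|$, for $k,l\in\mathcal I$. Define $\hat d_{\mathcal I}$ as the number of its eigenvalues above $1-\gamma_n$. A bias-corrected Gram matrix is also the basis of the subspace estimator of Song, Yang and Ma (2026).

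## 4 Asymptotic Properties

### 4.1 Preliminaries

For $x>\lambda_{k,r_k+1}>0$, let
$$\psi_k(x)=x+\frac x{n_k}\sum_{i>r_k}\frac{\lambda_{ki}}{x-\lambda_{ki}},\qquad\text{so that}\qquad \psi_k'(x)=1-\frac1{n_k}\sum_{i>r_k}\frac{\lambda_{ki}^2}{(x-\lambda_{ki})^2}.$$
The unique zero $\alpha_k$ of $\psi_k'$ is the phase transition point of Baik, Ben Arous and Péché (2005). For an identity bulk it equals $1+\sqrt{(p-r_k)/n_k}$. Our rate is
$$\varepsilon_n=\sqrt{\frac{\log K}{n}}+\frac{\log^D(nK)}{n^{2-4/a_*}} .$$
Theorems 1–3 hold for an absolute constant $D$ and a constant $\kappa=\kappa(a)>0$. All limits are uniform over models satisfying the assumptions with given constants $a,M,c_0,d_0$.

### 4.2 Consistency of spike number estimation

**Assumption 1.** $X_k=\Sigma_k^{1/2}W_k$. The entries $w_{kij}$ of $W_1,\dots,W_K$ are independent, and their laws do not depend on the column index $j$. They have mean $0$, variance $1$ and $\mathbb E|w_{kij}|^a\le M$, where $a>2$.

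**Assumption 2.** $p\to\infty$, $K=K(p)\ge2$, and $c_0^{-1}\le p/n_k\le c_0$ for all $k$.

**Assumption 3.** For all $k$, we have $\|\Sigma_k\|\le M$, $1\le r_k\le M$, $\lambda_{k,r_k+1}>0$, and
$$\lambda_{k,r_k+1}+d_0\le\alpha_k\le\lambda_{kr_k}-d_0,\qquad d_0>0 .$$

**Remark 1.** For large $p$, these assumptions follow from those of LZLL. The left inequality is their edge regularity condition, which bounds $1-\lambda_{k,r_k+1}/\alpha_k$ from below. The right inequality is supercriticality at aspect ratio $p/n_k$, whereas they require it at more than twice that ratio.

**Remark 2.** Supercriticality cannot simply be dropped. Let $e_1$ be a common feature of Gaussian sources, and let $\Sigma_1=I+\ell_0e_1e_1^\top+\ell vv^\top$, with $v$ uniform on the unit sphere of $e_1^\perp$. If $0<\ell_0<\ell<\lim\sqrt{p/n_1}$, the law of the data and the law with $\ell=0$ are mutually contiguous (Onatski, Moreira and Hallin, 2013). The location of $e_1$ differs in the two cases.

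**Theorem 1.** Under Assumptions 1–3, if $\log K\le n^\kappa$, then
$$\mathbb P(\hat r_k=r_k\text{ for all }k)\to1 .$$

### 4.3 Consistent identification of common features

**Assumption 4.** $\lambda_{kj}-\lambda_{k,j+1}\ge d_0$ for $j\le r_k$. Any two features of different sources either agree up to sign or have absolute inner product at most $1-\eta$. The number $\eta\in(0,1]$ may depend on $p$.

**Theorem 2 (Common-feature rank, locations and sharing pattern).** Let Assumptions 1–4 hold and $\log K\le n^\kappa$. If $\gamma_n/\varepsilon_n\to\infty$ and $\eta\ge2\gamma_n$, then $\mathbb P(\hat{\mathcal E}=\mathcal E)\to1$. In particular,
$$\mathbb P\big(\hat r_{\rm s}=r_{\rm s}\text{ and }\hat{\mathcal A}_k^{\rm s}=\mathcal A_k^{\rm s}\text{ for all }k\big)\to1 .$$
If $K\to\infty$, the condition $\gamma_n/\varepsilon_n\to\infty$ can be replaced by $\gamma_n\ge C\varepsilon_n$, for a constant $C=C(a,M,c_0,d_0)$.

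The next result allows repeated spikes.

**Theorem 3 (Partially shared subspaces).** Let Assumptions 1–3 hold and $\log K\le n^\kappa$. If $\gamma_n/\varepsilon_n\to\infty$, then
$$\mathbb P\big(\hat d_{\mathcal I}=d_{\mathcal I}\text{ for every group }\mathcal I\text{ with }\eta_{\mathcal I}\ge2\gamma_n\big)\to1 .$$

### 4.4 Optimality of the separation

Let $\mathcal P(\eta)$ be the class of laws satisfying Assumptions 1, 3 and 4.

**Theorem 4 (Lower bound).** Let $a>2$ and let Assumption 2 hold. Take $M$ large enough and $d_0$ small enough in terms of $a,c_0$. There is $c>0$ such that, if $\log K\le cn$ and
$$\eta\le c\left\{\sqrt{\frac{\log K}n}+\Big(\frac{\log K}{n}\Big)^{2-4/a}\right\},$$
then every estimator $\tilde r$, randomized or not, satisfies
$$\sup_{\mathcal P(\eta)}\mathbb P(\tilde r\ne r_{\rm s})\ge\frac12-\frac14\Big(\frac{\sqrt K-1}{K}\Big)^{1/2}\ge\frac38 .$$
For $\eta\le c\sqrt{\log K/n}$, the supremum may be restricted to Gaussian laws.

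**Remark 3.** If $a>8/3$, then $2-4/a_*>1/2$. After decreasing $\kappa$, we then have $\varepsilon_n\asymp\sqrt{\log K/n}$. Theorems 2 and 4 therefore give the following minimax separations.

| Moments | Number of sources | Minimax separation |
|---|---|---|
| $a>8/3$ | $\log K\le n^\kappa$ | $\sqrt{\log K/n}$ |
| $2<a\le8/3$ | $\log K=n^{o(1)}$ | $n^{-(2-4/a)+o(1)}$ |

## 5 Conclusion

After trimming, bias-corrected matching identifies common features at the Gaussian minimax separation whenever the entries have more than $8/3$ moments. The number of sources may grow faster than any power of $n$. Below $8/3$ moments, the problem is polynomially harder.

Three questions remain. For $a\le8/3$, our bounds differ by a power of $\log(nK)$. The heavy-tailed lower bound uses coordinates with different laws, so identically distributed entries might allow a better rate in that range. Finally, we have not optimized $\kappa$.

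## Appendix A. Proofs

### A.1 Conventions and finite-dimensional regularity

Until Section A.6 we replace $a$ by $a_*$, so that $2<a\le3$. Put
$$\delta=\tau/n=\tau^{1-a/2},\qquad \varepsilon(t)=\sqrt{t/n}+(t+\log n)^D\delta^2 .$$
Thus $\varepsilon_n=\varepsilon(\log K)$. We often use $n\delta^3\ge1$, which gives $n^{-1/2}\le\delta$, $\sqrt n\le\tau$ and $1/\tau\le\sqrt{\delta/n}\le\delta$.

Constants $C,c$ depend only on $a,M,c_0,d_0$, and $n$ is large. The exponent $D$ is absolute and is increased finitely many times. We take $\kappa<1/4$ so small that $(t+\log n)^D\delta^{1/6}\le n^{-c}$ for $t\le n^{2\kappa}$. Then also $\varepsilon(t)\le n^{-c}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The letters $e,e'$ denote deterministic unit vectors.

**Definition.** For deterministic $v>0$, write $X\prec v$, or $X=O_\prec(v)$, if $\|X\|_q\le Cq^Dv$ for all $q\ge\log n$. A random vector $g\in\mathbb C^p$ is *$\vartheta$-flat* if $|g|\le C$ and $e^\top g\prec\vartheta$ uniformly in $e$.

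The relation $\prec$ is preserved by products, conditional expectations, and maxima over polynomially many indices. We also use the following rule. If $V\prec v$, $Y\ge0$, $\mathbb E[Y\mid\mathcal G]\le y_0$ and $\|Y\|_2\le n^Cy_0$, then
$$\mathbb E[\,|V|Y\mid\mathcal G]\prec vy_0.\tag{2}$$
Indeed, Hölder's inequality bounds its $L^q$ norm by $y_0^{1-1/q}\|V\|_{2q}\|Y\|_2^{1/q}$.

**Cited inequalities.** Besides textbook tools (Vershynin, 2018; Bai and Silverstein, 2010), we use three results.

(I1) (Pinelis, 1994.) For martingale differences $d_j$ and $q\ge2$,
$$\Big\|\sum d_j\Big\|_q\le C\sqrt q\,\Big\|\sum\mathbb E_{j-1}|d_j|^2\Big\|_{q/2}^{1/2}+Cq\,\big\|\max_j|d_j|\big\|_q .$$

(I2) (Brailovskaya and van Handel, 2024, edge universality.) Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $R$. Let $Z^G$ be centered Gaussian with the same covariance. Put $\sigma^2=\|\mathbb EZ^2\|$ and $\sigma_*^2=\sup_{e,e'}\mathbb E|e^\top Ze'|^2$. With probability at least $1-d\exp(-s)$,
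$$\|Z\|\le\mathbb E\|Z^G\|+C(\sigma_*s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs).$$

(I3) (Tropp, 2012, matrix Chernoff.) For independent positive semidefinite $p\times p$ matrices $Z_j$ of norm at most $R$, we have $\|\sum Z_j\|\le8\|\sum\mathbb EZ_j\|+Rs$ with probability at least $1-p\exp(-s)$.

**Conditioning on the trimming.** Fix a source and drop its index where possible. A column is $x=Aw$, with $A=\Sigma^{1/2}$. We have
$$\mathbb E\big||x|^2-\operatorname{tr}\Sigma\big|\le C\tau .$$
To see this, bound the diagonal part of $w^\top\Sigma w$ in $L^{a/2}$ by the von Bahr–Esseen inequality, and the off-diagonal part in $L^2$ by $C\sqrt n$.

By Markov's and Hoeffding's inequalities, outside an event of probability $2\exp(-c\sqrt n)$,
$$|\mathrm{med}-\operatorname{tr}\Sigma|\le C\tau,\qquad N\ge n_k(1-C/\log^2n).\tag{3}$$
Except in the first part of the proof of Lemma 5, we condition on all medians and retained index sets, and assume (3). The sources remain independent.

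The retained columns $x_1,\dots,x_N$ are then i.i.d. Their law $\nu$, viewed as a law of $w$, has density proportional to
$$\varphi\big((|x|^2-\mathrm{med})/\tau-\log^2n\big),\qquad\varphi(s)=\mathbb P(\xi\ge s),$$
with respect to the untrimmed law. The function $\varphi$ is $C^2$, and the normalized density is at most $2$. Under $\nu$,
$$|x|^2\le\operatorname{tr}\Sigma+C\tau\log^2n\le Cn .$$

**Regularity.** Let $\tilde\Sigma=\mathbb E_\nu xx^\top$ have eigenpairs $(\tilde\lambda_i,\tilde u_i)$. Lemma 2(a) shows that $\|\tilde\Sigma-\Sigma\|\le C\delta$. Define $\psi$ and $\alpha$ as in Section 4.1, using $\tilde\Sigma$ and $N$.

Since $\psi_k'(\alpha_k)=0$, we have $n_k^{-1}\sum_{i>r}\lambda_i^2\ge d_0^2$. Hence $c\le\psi_k''\le C$ on $[\lambda_{r+1}+d_0/2,M+1]$. On this interval, $\psi-\psi_k$ and its first two derivatives are $O(\log^{-2}n)$. It follows that
$$\lambda_+:=\psi(\alpha)=\psi_k(\alpha_k)+O(\log^{-2}n),\qquad\rho_j:=\psi(\tilde\lambda_j)\ge\lambda_++c\quad(j\le r).\tag{4}$$
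Under Assumption 4, the $\rho_j$ are also at least $c$ apart.

By Silverstein (1995), for $\operatorname{Im}z>0$ the equation
$$z=-\frac1m+\frac1N\sum_{i>r}\frac{\tilde\lambda_i}{1+\tilde\lambda_im}\tag{5}$$
has a unique solution $m_0(z)$ in the upper half-plane. It is the Stieltjes transform $\int(s-z)^{-1}dF_0(s)$ of a probability law $F_0$. By Silverstein and Choi (1995), $F_0$ is supported in $[0,\lambda_+]$, and $m_0(\psi(x))=-1/x$ for $x>\alpha$.

For small $b>0$,
$$F_0([\lambda_+-b,\lambda_+])\ge cb^6.\tag{6}$$
Indeed, for small $v>0$ we have $\psi(\alpha+v)-\lambda_+\asymp v^2$ and $m_0'(\psi(\alpha+v))\ge c/v$. Splitting the integral for $m_0'$ at $\lambda_+-b$ gives $c/v\le Cv^{-4}F_0([\lambda_+-b,\lambda_+])+b^{-2}$. Now take $v=cb^2/2$.

### A.2 Auxiliary lemmas and their proofs

The first lemma controls the bias caused by trimming.

**Lemma 1.** Let $B_1,B_2$ be real symmetric matrices of norm at most $C$. Let $\Phi\in C^2(\mathbb R^2)$ and its first two derivatives be bounded by $C$. Put $\Phi_w=\Phi(w^\top B_1w/\tau,\,w^\top B_2w/\tau)$. Under the untrimmed law,
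$$\|\mathbb E[(ww^\top-I)\Phi_w]\|\le C\delta .$$

*Proof.* Let $\omega_i=\min(1,w_i^2/\tau)$. Since $\min(1,x)\le x^\gamma$ for $0\le\gamma\le1$,
$$\mathbb E[(1+w_i^2)\omega_i]\le C\delta,\qquad\mathbb E[|w_i|\omega_i]\le C\tau^{(1-a)/2}=C\sqrt{\delta/n}.\tag{7}$$
Write $B_{il}=((B_1)_{il},(B_2)_{il})\in\mathbb R^2$.

*Diagonal entries.* Setting $w_i=0$ changes $\Phi_w$ by at most $C(\omega_i+|z|^2/\tau)$, where $z=\sum_{m\ne i}B_{im}w_m$. The vector $z$ is independent of $w_i$, and $\mathbb E|z|^2\le C$. A function not involving $w_i$ is orthogonal to $w_i^2-1$. By (7), each diagonal entry is therefore $O(\delta)$.

*Off-diagonal entries.* Fix $i\ne l$. Write the argument of $\Phi$ as $s+d_i+d_l+d_{il}$, where $s$ is its value at $w_i=w_l=0$ and
$$d_i=\frac{B_{ii}w_i^2+2w_iz_i}{\tau},\qquad z_i=\sum_{m\ne i,l}B_{im}w_m,\qquad d_{il}=\frac{2B_{il}w_iw_l}{\tau}.$$
Each of $\Phi(s)$, $\Phi(s+d_i)$ and $\Phi(s+d_l)$ is orthogonal to $w_iw_l$. Moreover,
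$$|\Phi(s+d_i+d_l)-\Phi(s+d_i)-\Phi(s+d_l)+\Phi(s)|\le C\min(1,|d_i|)\min(1,|d_l|).$$
By (7), $\mathbb E[|w_i|\min(1,|d_i|)\mid z_i]\le C\sqrt{\delta/n}\,(1+|z_i|)$. Hence
$$\mathbb E[w_iw_l\Phi(s+d_i+d_l)]=O(\delta/n).$$

The rest of the $(i,l)$ entry is
$$\frac2\tau B_{il}\cdot\mathbb E\Big[w_i^2w_l^2\int_0^1\nabla\Phi(s+d_i+d_l+vd_{il})\,dv\Big].$$
For every $v\in[0,1]$, the gradient differs from $\nabla\Phi(s)$ by at most $C\{\omega_i+\omega_l+(|z_i|^2+|z_l|^2)/\tau\}$. So the expectation equals $\mathbb E\nabla\Phi(s)+O(\delta)$. The same bound at $v=1$ gives $\mathbb E\nabla\Phi(s)=c_\Phi+O(\delta)$, where $c_\Phi$ is the mean gradient at the full argument. This vector does not depend on $i,l$. Thus
$$\mathbb E[w_iw_l\Phi_w]=2c_\Phi\cdot B_{il}/\tau+O(\delta|B_{il}|/\tau)+O(\delta/n).$$
The first term forms a matrix of operator norm $O(1/\tau)$. The other two have Frobenius norms $O(\delta\sqrt n/\tau)$ and $O(\delta)$. ∎

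**Lemma 2.** Let $x$ be drawn from $\nu$.

(a) $\|\tilde\Sigma-\Sigma\|\le C\delta$.

(b) For a deterministic complex matrix $B$ with $\|B\|\le1$, put $Q=x^\top Bx-\operatorname{tr}\tilde\Sigma B$. Then
$$Q\prec\tau,\qquad\mathbb E_\nu[(e^\top x)(e'^\top x)Q]\prec\tau\delta .$$

(c) Let $\vartheta\in\{\delta,1\}$. Let $(g,g')$ be independent of $x$, with $g$ $\vartheta$-flat and $|g'|\le C$. Then $Y=(g^\top x)(g'^\top x)$ satisfies
$$Y\prec n\delta\vartheta,\qquad\mathbb E_x|Y|^2\le C+O_\prec(n\delta^2\vartheta^2),\tag{8}$$
where $\mathbb E_x$ integrates over $x$ alone.

*Proof.* Part (a) is Lemma 1 applied to the retention probability.

For the other parts we separate the large entries and condition on them, a standard device for heavy-tailed matrices (see Aggarwal, 2019). Put
$$w_i^\circ=w_i1\{w_i^2\le\tau\},\qquad\mu=\mathbb Ew^\circ,\qquad\bar w=w^\circ-\mu,\qquad x^\circ=Aw^\circ,\qquad h=x-x^\circ .$$
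Under the untrimmed law, the moment bound gives
$$|\mu|^2\le C\delta,\qquad1-C\delta\le\mathbb E\bar w_i^2\le1,\qquad\mathbb E\bar w_i^4\le Cn\delta^2,\qquad\|\mathbb Ehh^\top\|\le C\delta.\tag{9}$$
Given $w-w^\circ$, the coordinates of $w^\circ$ remain independent and bounded by $\sqrt\tau$. Their variances and the norm of their mean vector are bounded by $C$. So (I1) gives, with or without this conditioning,
$$\|v^\top w^\circ\|_q\le C\big(\sqrt q\,|v|+q\sqrt\tau\max_i|v_i|\big),\qquad \mathbb E|v^\top w^\circ|^2\le C|v|^2.\tag{10}$$
The same bounds hold for $\bar w$. Moment bounds under the untrimmed law transfer to $\nu$, whose density is at most $2$.

*Part (b).* We first show that
$$x^{\circ\top}Bx^\circ-\operatorname{tr}\Sigma B\prec\tau.\tag{11}$$
Let $B'=ABA$. Terms containing $\mu$ are $O_\prec(\sqrt\tau)$. By (9) and (I1),
$$\sum_iB'_{ii}\bar w_i^2=\operatorname{tr}B'+O_\prec(\tau),\qquad|\bar w|^2\prec n .$$
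Let $B''$ be the off-diagonal part of $B'$. By decoupling, $\|\bar w^\top B''\bar w\|_q\le C\|\bar w^\top B''\bar w'\|_q$, where $\bar w'$ is an independent copy. We have $|B''\bar w'|\prec\sqrt n$ and $\max_i|(B''\bar w')_i|\prec\sqrt\tau$. Applying (10) given $\bar w'$ proves (11).

Next, the conditional form of (10) gives $|h^\top Bx^\circ|\le Z_B|h|$ with $Z_B\prec\sqrt\tau$. Expanding $|x|^2$ then yields
$$|h|^2\le2(|x|^2-|x^\circ|^2)+4Z_I^2 .$$
The trimming rule and (11) imply
$$|h|^2\prec\tau\quad\text{under }\nu.\tag{12}$$
Together with (11) and part (a), these bounds give $Q\prec\tau$.

For the second claim, linearity lets us take $B$ real symmetric and $e,e'$ real. Choose $R=C\log^Dn$ with $\nu(|Q|>R\tau)\le n^{-10}$. Let $\chi$ be the identity on $[-R,R]$, with $|\chi|\le2R$ and $|\chi'|,|\chi''|\le C$. Apply Lemma 1 to the product of $\chi(Q/\tau)/R$ and the retention probability. This gives
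$$\mathbb E_\nu[(e^\top x)(e'^\top x)\chi(Q/\tau)]=e^\top\Sigma e'\;\mathbb E_\nu\chi(Q/\tau)+O(R\delta).$$
Since $|x|^2,|Q|\le Cn$, removing $\chi$ costs $O(n^{-8})$ on each side. The claim follows from $\mathbb E_\nu Q=0$.

*Part (c).* Flatness gives $\max_i|(Ag)_i|\prec\vartheta$. By independence and (12), it also gives $g^\top h\prec\vartheta\sqrt\tau$. Since $\vartheta\sqrt\tau\ge1$, (10) shows that $g^\top x\prec\vartheta\sqrt\tau$. Similarly, $g'^\top x\prec\sqrt\tau$. This proves the first bound in (8).

For the second bound, use
$$|Y|^2\le4\big(|g^\top x^\circ|^2+|g^\top h|^2\big)\big(|g'^\top x^\circ|^2+|g'^\top h|^2\big).$$
Expanding fourth moments under the untrimmed law gives
$$\mathbb E_x|g^\top x^\circ|^2|g'^\top x^\circ|^2\le C+Cn\delta^2\max_i|(Ag)_i|^2 .$$
The two mixed terms are at most $C$, by the conditional form of (10) and then (9). Finally, $\mathbb E_x|g'^\top h|^2\le C\delta$, so (2) gives
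$$\mathbb E_x|g^\top h|^2|g'^\top h|^2\prec\vartheta^2\tau\delta=n\delta^2\vartheta^2.\qquad∎$$

**Lemma 3.** Let $Z$ be a function of $x_1,\dots,x_N$ and an independent variable $g$. Let $Z_j$ not depend on $x_j$. Suppose that $Y_j=N(Z-Z_j)$ satisfies (8) with $x=x_j$, uniformly in $j$. Then, for $q\ge2$,
$$\|Z-\mathbb E[Z\mid g]\|_q\le C\sqrt{q/n}+C(q+\log n)^D\delta\vartheta .$$

*Proof.* Let $\mathbb E_j$ condition on $g,x_1,\dots,x_j$. The martingale differences are $d_j=(\mathbb E_j-\mathbb E_{j-1})Y_j/N$. They satisfy $\mathbb E_{j-1}|d_j|^2\le N^{-2}\mathbb E_{j-1}\mathbb E_{x_j}|Y_j|^2$. With $q'=q+\log n$, this gives
$$\Big\|\sum_j\mathbb E_{j-1}|d_j|^2\Big\|_{q/2}\le C/n+Cq'^D\delta^2\vartheta^2 .$$
Also $\|\max_j|d_j|\|_q\le N^{1/q'}\max_j\|d_j\|_{q'}\le Cq'^D\delta\vartheta$. Apply (I1). ∎

Let $G=(S-z)^{-1}$, $S_j=S-x_jx_j^\top/N$ and $G_j=(S_j-z)^{-1}$. Let $\hat F$ be the spectral distribution of the $N\times N$ matrix $(x_i^\top x_j/N)$, and let $m_S$ be its Stieltjes transform. Put
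$$\Pi=-z^{-1}(I+m_0\tilde\Sigma)^{-1},\qquad\Pi_i=-z^{-1}(1+m_0\tilde\lambda_i)^{-1}.$$

The next proof uses the usual leave-one-out identities and the stability argument of Haagerup and Thorbjørnsen (2005). Parts (c) and (d) contain the improvement from $\delta$ to $\delta^2$ in the fluctuations.

**Lemma 4.** Let $|z|\le C$, $0<y=|\operatorname{Im}z|\le1$ and $q\ge2$. The following hold with the right sides multiplied by $y^{-D}$.

(a) $\|\mathbb EG-\Pi\|\prec\delta^2$ and $\|m_S-m_0\|_q\le C\varepsilon(q)$.

(b) $e^\top(G-\Pi)e'\prec\delta$ and $e^\top(G_j-\Pi)e'\prec\delta$.

(c) If $g$ is $\delta$-flat and independent of the sample, then $\|g^\top(G-\Pi)e\|_q\le C\varepsilon(q)$.

(d) For $i,l\le r$,
$$\big\|\tilde u_i^\top(G-\Pi)\tilde u_l-zm_0\Pi_i\Pi_l\;\tilde u_i^\top(S-\tilde\Sigma)\tilde u_l\big\|_q\le C\varepsilon(q).$$

*Proof.* Assume $\operatorname{Im}z>0$. We suppress fixed powers of $1/y$ in the error terms. Put
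$$b_j=(1+x_j^\top G_jx_j/N)^{-1},\qquad\beta_j=(1+\operatorname{tr}\tilde\Sigma G_j/N)^{-1},\qquad\Delta_j=b_j^{-1}-\beta_j^{-1}.$$
The standard identities are
$$G-G_j=-\frac{b_j}NG_jx_jx_j^\top G_j,\qquad I+zG=\frac1N\sum_jb_jx_jx_j^\top G_j,\qquad\frac1N\sum_jb_j=-zm_S.\tag{13}$$
We have $\|G\|,\|G_j\|\le1/y$, $|b_j|,|\beta_j|\le|z|/y$ and $|\operatorname{tr}B(G-G_j)|\le\|B\|/y$. For the Stieltjes transform $m$ of any law on $[0,\infty)$ and any $\lambda\ge0$, we also have $|z(1+m\lambda)|\ge y$.

*Step 1: First-order fluctuations.* By (13) and Lemmas 2(c) and 3 with $\vartheta=1$,
$$e^\top(G-G_j)e'\prec\delta,\qquad e^\top(G-\mathbb EG)e'\prec\delta.\tag{14}$$
Azuma's inequality and the trace bound give
$$\|m_S-\mathbb Em_S\|_q\le C\sqrt{q/n},\qquad\beta_j-\mathbb E\beta_j\prec n^{-1/2}.$$
Lemma 2(b) gives $\Delta_j\prec\delta$.

*Step 2: The mean.* Write $\bar m=\mathbb Em_S$ and expand
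$$b_1=\beta_1-\beta_1^2\Delta_1+\beta_1^2b_1\Delta_1^2.\tag{15}$$
Since $\mathbb E_{x_1}\Delta_1=0$, we obtain $\mathbb E\beta_1=-z\bar m+O_\prec(\delta^2)$.

Let $Y=(e^\top x_1)(x_1^\top G_1e')$. By (13), $e^\top(I+z\mathbb EG)e'=\mathbb E[b_1Y]$. Substitute (15). The second term contributes $O_\prec(\delta^2)$ by Lemma 2(b), applied given $G_1$. The third contributes $O_\prec(\delta^2)$ by (2). The first contributes
$$\mathbb E[\beta_1e^\top\tilde\Sigma G_1e']=-z\bar m\,e^\top\tilde\Sigma(\mathbb EG)e'+O_\prec(\delta^2).$$
Here we used Step 1 and $\|\mathbb E(G-G_1)\|\le C/n$, which follows from (13). Hence, in operator norm,
$$\mathbb EG=-z^{-1}(I+\bar m\tilde\Sigma)^{-1}+O_\prec(\delta^2).\tag{16}$$

Take traces and use $\bar m=-(1-p/N)/z+N^{-1}\operatorname{tr}\mathbb EG$. The mean of $\hat F$ is at most $C$, so $|\bar m|\ge cy$. Dividing by $\bar m$ and dropping the $r$ spike terms shows that $\bar m$ solves (5) at a point $z'$ with $z'-z\prec\delta^2$.

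If $|z'-z|\le y/2$, uniqueness gives $\bar m=m_0(z')$, so $|\bar m-m_0(z)|\le2|z'-z|/y^2$. Otherwise, $|\bar m-m_0(z)|\le2/y\le4|z'-z|/y^2$. In both cases $\bar m-m_0\prec\delta^2$. With (16) and Step 1, this proves (a) and (b). It also gives
$$b_j+zm_0\prec\delta.\tag{17}$$

*Step 3: Part (c).* For $Z=g^\top Ge$ and $Z_j=g^\top G_je$,
$$N(Z-Z_j)=-b_j(g^\top G_jx_j)(x_j^\top G_je).$$
The vector $G_jg$ is $\delta$-flat, because $G_j$ is independent of $g$. Apply Lemmas 2(c) and 3 with $\vartheta=\delta$, and use (a) for the conditional mean.

*Step 4: Part (d).* Let $Z=\tilde u_i^\top G\tilde u_l-zm_0\Pi_i\Pi_l\,\tilde u_i^\top S\tilde u_l$, and define $Z_j$ using $G_j$ and $S_j$. By (b), $g_i=(G_j-\Pi)\tilde u_i$ is $\delta$-flat, and it is independent of $x_j$. Now
$$\begin{aligned}-N(Z-Z_j)={}&b_j(g_i^\top x_j)(x_j^\top G_j\tilde u_l)+b_j\Pi_i(\tilde u_i^\top x_j)(g_l^\top x_j)\\&+(b_j+zm_0)\Pi_i\Pi_l(\tilde u_i^\top x_j)(\tilde u_l^\top x_j).\end{aligned}$$
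The first two terms satisfy (8) with $\vartheta=\delta$, by Lemma 2(c). The product $(\tilde u_i^\top x_j)(\tilde u_l^\top x_j)$ satisfies (8) with $\vartheta=1$. By (17) and (2), the third term therefore satisfies (8) with $\vartheta=\delta$. Lemma 3 and part (a) complete the proof. ∎

**Lemma 5.** For $2\le t\le n^{2\kappa}$, outside an event of unconditional probability $C\exp(-t)$,
$$\hat\lambda_{r+1}\le\lambda_++C/\log^2n .$$

*Proof.* Let $\bar W$ contain the vectors $\bar w$ of all $n_k$ original columns. Let $P^\perp=I-P_k$ and $s=t+2\log n$.

Without conditioning, apply (I2) to the symmetric dilation of $P^\perp A\bar W/\sqrt{n_k}$. It has $\sigma\le C$, $\sigma_*\le Cn^{-1/2}$ and $R\le C\sqrt\delta$. Outside probability $C\exp(-t)$,
$$\|P^\perp A\bar W\|\le\mathbb E\|B\Gamma\|+C\sqrt n\,s\delta^{1/6}.$$
Here $\Gamma$ is a standard Gaussian $p\times n_k$ matrix, and $B$ is symmetric with $B^2=P^\perp A\operatorname{Cov}(\bar w)AP^\perp\preceq P^\perp\Sigma$.

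Let $g\in\mathbb R^{n_k}$ and $g'\in\mathbb R^p$ be independent standard Gaussian vectors. For $v'=Bv$ with $|v|=1$, compare the processes $v'^\top\Gamma e$ and $|v'|g^\top e+g'^\top v'$. The increment variance of the second exceeds that of the first by
$$(|v_1'|-|v_2'|)^2+2(|v_1'||v_2'|-\langle v_1',v_2'\rangle)(1-\langle e_1,e_2\rangle)\ge0 .$$
The Sudakov–Fernique inequality thus gives $\mathbb E\|B\Gamma\|\le\mathbb E\max_{|v|=1}(|Bv||g|+g'^\top Bv)$.

Put $\ell=\sqrt{\psi_k(\alpha_k)}$. Young's inequality, with $|Bv|^2+v^\top(\alpha_k-B^2)v=\alpha_k$, gives
$$\frac{|Bv||g|+g'^\top Bv}{\sqrt{n_k}}\le\frac\ell2+\frac{\alpha_k}{2\ell n_k}\Big(|g|^2+g'^\top B^2(\alpha_k-B^2)^{-1}g'\Big).$$
The right side has mean at most $\ell$. Hence $\mathbb E\|B\Gamma\|\le\sqrt{n_k\psi_k(\alpha_k)}$.

Now condition on the trimming. By (12), outside probability $C\exp(-t)$, all retained columns have $|h_j|^2\le Cs^D\tau$. Apply (I3) to the matrices $h_jh_j^\top$ truncated at this level, and use (9). Outside probability $C\exp(-t)$, we get $\|\sum_{j\le N}h_jh_j^\top\|\le Cs^{D+1}\tau$.

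Finally, $A-P^\perp A$ has rank $r$, and deleting columns does not increase a norm. Therefore
$$\sqrt{N\hat\lambda_{r+1}}\le\|P^\perp A\bar W\|+C\sqrt{n\delta}+\Big\|\sum_{j\le N}h_jh_j^\top\Big\|^{1/2}.$$
The claim follows from (3), (4) and the choice of $\kappa$. ∎

Partition $[r]$ into *blocks*: either the single block $[r]$ or, under Assumption 4, the singletons. For a block $J$, let $U_J$, $\tilde U_J$ and $\hat V_J$ have columns $u_j$, $\tilde u_j$ and $\hat v_j$, for $j\in J$.

**Lemma 6.** For each block $J$ there is a matrix $\Xi_J$, depending only on this source, with the following properties.

(a) Its columns are $\delta$-flat. If $g$ is $\delta$-flat and independent of the source, then $\big\||\Xi_J^\top g|\big\|_q\le C\varepsilon(q)$ for $q\ge2$.

(b) Let $2\le t\le n^{2\kappa}$ and $\varepsilon=\varepsilon(t)$. Outside probability $C\exp(-t)$, we have $\hat r=r$, and there is an orthogonal matrix $O_J$ with
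$$\|\hat V_JO_J-\tilde U_J-\Xi_J\|\le C\varepsilon,\qquad\|\tilde U_J^\top\Xi_J\|\le C\varepsilon .$$

*Proof. Step 1: Smooth functional calculus.* For a smooth $f$ supported in $[-C,C]$, let
$$\tilde f(x+{\rm i}y)=\chi(y)\sum_{i\le D}f^{(i)}(x)\frac{({\rm i}y)^i}{i!},\qquad\mathcal H_f[R]=\frac1\pi\int\bar\partial\tilde f(z)\,R(z)\,d^2z .$$
Here $\chi$ is a smooth cutoff supported in $[-1,1]$ and equal to one near zero. We have $|\bar\partial\tilde f|\le C\|f\|_{C^{D+1}}|y|^D$. By Minkowski's inequality, the bounds of Lemma 4 therefore pass through $\mathcal H_f$.

The Cauchy–Pompeiu (Helffer–Sjöstrand) formula gives
$$\mathcal H_f[R]=-\sum_xf(x)\operatorname{Res}_xR$$
when $R$ is meromorphic near the support of $\tilde f$, and each pole is real and is either simple or a point near which $f$ is constant.

Put $\zeta(z)=-m_0(z)/(zm_0'(z))$. On $\operatorname{Re}z>\lambda_+$ we have $\operatorname{Re}m_0<0$, so $1/\zeta$ is analytic there. It is uniformly bounded for $\operatorname{Re}z\ge\lambda_++c$ and $|z|\le C$. At real points of this region, $c\le\zeta\le C$.

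In the same half-plane,
$$\frac{\Pi_i}{\zeta}=\frac{m_0'}{m_0(1+\tilde\lambda_im_0)}$$
has no pole if $i>r$. If $i\le r$, its only pole is $\rho_i$, with residue $-1$.

*Step 2: Cancellation of the first-order term.* Let $\mathcal N_J(b)$ be the $b$-neighborhood of the interval spanned by $\{\rho_j:j\in J\}$. Fix $c_1>0$ such that the sets $\mathcal N_J(3c_1)$ are disjoint and lie to the right of $\lambda_++3c_1$. Choose a cutoff $f$ with uniformly bounded derivatives, equal to one on $\mathcal N_J(2c_1)$ and supported in $\mathcal N_J(3c_1)$. Set
$$L_J=(f/\zeta)(S)=\mathcal H_f[G/\zeta],\qquad\Xi_J=L_J\tilde U_J-\tilde U_J .$$
Since $\mathcal H_f[\Pi/\zeta]=\tilde U_J\tilde U_J^\top$, we have $\Xi_J=\mathcal H_f[(G-\Pi)/\zeta]\,\tilde U_J$. Also $\|\Xi_J\|\le C$. Part (a) now follows from Lemma 4(b),(c).

For $i,l\in J$, the coefficient in Lemma 4(d) satisfies
$$\frac{zm_0\Pi_i\Pi_l}{\zeta}=-\frac{m_0'}{(1+\tilde\lambda_im_0)(1+\tilde\lambda_lm_0)}.$$
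If $\tilde\lambda_i=\tilde\lambda_l$, this is the derivative of a meromorphic function, so its residue is zero. Otherwise its two residues are $\pm(\tilde\lambda_i-\tilde\lambda_l)^{-1}$ and cancel. In both cases $\mathcal H_f$ annihilates it. Lemma 4(d) and Markov's inequality with $q=t$ give, outside probability $C\exp(-t)$,
$$\|\tilde U_J^\top\Xi_J\|=\|\tilde U_J^\top L_J\tilde U_J-I\|\le C\varepsilon.\tag{18}$$

*Step 3: Location of the outliers.* Repeat Step 2 with a cutoff equal to one on $\mathcal N_J(c_1)$ and supported in $\mathcal N_J(2c_1)$. The analogue of (18) shows that the corresponding matrix has rank at least $|J|$. So $S$ has at least $|J|$ eigenvalues in $\mathcal N_J(2c_1)$, for every block.

By Lemma 5, at most $r$ eigenvalues exceed $\lambda_++c_1$. Hence the eigenvalues in $\mathcal N_J(3c_1)$ are exactly $\hat\lambda_j$, $j\in J$, and they all lie in $\mathcal N_J(2c_1)$. Thus
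$$L_J=V_JV_J^\top,\qquad V_J=\big[\hat u_j/\zeta(\hat\lambda_j)^{1/2}\big]_{j\in J}.\tag{19}$$

*Step 4: The spike count.* By Lemma 4(a), the integral of $|y|^D|m_S-m_0|$ over $|\operatorname{Re}z|\le C$, $|y|\le1$ is at most $C\varepsilon$, outside probability $\exp(-t)$. On this event, simultaneously for all smooth $f$ supported in $[-C,C]$,
$$\Big|\int f\,d(\hat F-F_0)\Big|=|\mathcal H_f[m_S-m_0]|\le C\|f\|_{C^{D+1}}\,\varepsilon.\tag{20}$$

Take $b=\log^{-2}n$. Apply (20) to a bump equal to one on $[\lambda_+-b,\lambda_+]$ and supported in $[\lambda_+-2b,\lambda_++b]$. By (6) and $\varepsilon\le n^{-c}$, at least $cNb^6$ eigenvalues are at least $\lambda_+-2b$.

Together with Lemma 5, this shows that $\hat\lambda_j-\hat\lambda_{j+1}\le C/\log^2n$ for $r<j\le\lceil\log n\rceil$. Step 3 gives $\hat\lambda_r-\hat\lambda_{r+1}\ge c_1$. Hence $\hat r=r$.

*Step 5: The correction factors.* Let $\chi_0$ be a cutoff equal to one on $[0,\lambda_++c_1]$ and supported in $(-1,\lambda_++2c_1)$. Uniformly for $\lambda_++3c_1\le x\le C$,
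$$\hat m(x)=\int\frac{\chi_0(s)}{s-x}\,d\hat F(s)+O(1/n),$$
and likewise for the derivative. By (20), $\hat m-m_0$ and $\hat m'-m_0'$ are $O(\varepsilon)$ on this interval. Therefore $\theta_j^2=\zeta(\hat\lambda_j)+O(\varepsilon)$ and $\|\hat V_J-V_J\|\le C\varepsilon$.

By (18) and (19), the square matrix $R=V_J^\top\tilde U_J$ satisfies $\|R^\top R-I\|\le C\varepsilon$. Its polar factor $O_J$ is within $C\varepsilon$ of $R$. Finally,
$$\hat V_JO_J=V_JR+O(\varepsilon)=L_J\tilde U_J+O(\varepsilon)=\tilde U_J+\Xi_J+O(\varepsilon).\qquad∎$$

**Lemma 7.** Let $2\le t\le n^{2\kappa}$. With probability at least $1-CK^2\exp(-t)$, all $\hat r_k=r_k$, and one can assign an orthogonal matrix to each block so that the following holds. For any two blocks from different sources, with matrices $(U,\hat V,O)$ and $(U',\hat V',O')$, and for all real vectors $s,s'$,
$$\Big|\sigma^2-2\langle\hat VOs,\hat V'O's'\rangle-|Us-U's'|^2\Big|\le\frac14|Us-U's'|^2+C\varepsilon(t)\sigma^2,\tag{21}$$
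where $\sigma^2=|s|^2+|s'|^2$.

*Proof.* Write $\varepsilon=\varepsilon(t)$, and let $P$ project onto the span of $[\tilde U,\tilde U']$. Under our conditioning, $P$ is deterministic and has bounded rank.

The matrices $\Xi$ and $\Xi'$ are independent and have $\delta$-flat columns. By Lemma 6(a), after increasing $D$, outside probability $C\exp(-t)$,
$$\|\Xi^\top\Xi'\|\le C\varepsilon,\qquad\|P\Xi\|+\|P\Xi'\|\le C\sqrt\varepsilon .$$
Take a union bound over all pairs of blocks, and over the failures of (3) and Lemma 6(b).

Put $v=\tilde Us$ and $v'=\tilde U's'$. Lemma 6(b) gives
$$\begin{aligned}\langle\hat VOs,\hat V'O's'\rangle&=\langle v,v'\rangle+\langle\Xi s,v'-v\rangle+\langle\Xi's',v-v'\rangle+O(\varepsilon\sigma^2)\\&=\langle v,v'\rangle+O\big(\sqrt\varepsilon\,\sigma|v-v'|+\varepsilon\sigma^2\big).\end{aligned}$$
Also $\sigma^2-2\langle v,v'\rangle=|v-v'|^2$.

By Lemma 2(a) and the Davis–Kahan theorem, $\|\tilde UO_0-U\|\le C\delta$ for some orthogonal $O_0$, and likewise for the other block. Absorb these rotations into $O$ and $O'$. Then $|v-v'|=|Us-U's'|+O(\sqrt\varepsilon\,\sigma)$, and Young's inequality gives (21). ∎

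### A.3 Proof of Theorem 1

Apply Lemma 7 with one block per source and $t=n^{2\kappa}$. The failure probability is at most $C\exp(2n^\kappa-n^{2\kappa})$, which tends to zero. ∎

### A.4 Proof of Theorem 2

**Step 1: Choice of the confidence level.** Let $t=\omega_n\log K$, where $\omega_n\to\infty$ so slowly that $\omega_n\le n^\kappa$ and $\omega_n^D\varepsilon_n=o(\gamma_n)$. Then $K^2\exp(-t)\to0$ and $\varepsilon(t)\le\omega_n^D\varepsilon_n$. For the last assertion of the theorem, take $t=3\log K$ instead. In both cases the event of Lemma 7 has probability tending to one, and the constant in (21) satisfies $C\varepsilon(t)<\gamma_n/2$.

**Step 2: Recovery of the matches.** Use singleton blocks, and put $\Delta=1-|\langle u_{kj},u_{lm}\rangle|$. Choose $s,s'\in\{\pm1\}$ with $|su_{kj}-s'u_{lm}|^2=2\Delta$. Then (21) implies
$$\Big||\langle\hat v_{kj},\hat v_{lm}\rangle|-(1-\Delta)\Big|<\frac\Delta4+\frac{\gamma_n}2 .$$
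If $\Delta=0$, the similarity exceeds $1-\gamma_n$. Otherwise $\Delta\ge\eta\ge2\gamma_n$, and the similarity is below $1-\frac34\Delta+\frac12\gamma_n\le1-\gamma_n$. Hence $\hat{\mathcal E}=\mathcal E$. The rank and locations are functions of $\mathcal E$ by (1). ∎

### A.5 Proof of Theorem 3

Use one block per source, with $t$ as in Section A.4. Let $U_k=[u_{k1},\dots,u_{kr_k}]$, and let $\Gamma_{\mathcal I}$ have blocks $U_k^\top U_l/|\mathcal I|$. Its nonzero eigenvalues are those of $|\mathcal I|^{-1}\sum_{k\in\mathcal I}P_k$. So $I-\Gamma_{\mathcal I}$ has $d_{\mathcal I}$ zero eigenvalues, and all its other eigenvalues are at least $\eta_{\mathcal I}$.

For $s=(s_k)_{k\in\mathcal I}$,
$$s^\top(I-\Gamma_{\mathcal I})s=\frac1{2|\mathcal I|}\sum_{k\ne l}|U_ks_k-U_ls_l|^2 .$$
Let $O=\operatorname{diag}(O_k)_{k\in\mathcal I}$. Summing (21) over ordered pairs and dividing by $2|\mathcal I|$ gives
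$$\tfrac34(I-\Gamma_{\mathcal I})-C\varepsilon(t)I\preceq O^\top(I-\hat\Gamma_{\mathcal I})O\preceq\tfrac54(I-\Gamma_{\mathcal I})+C\varepsilon(t)I .$$
Suppose $\eta_{\mathcal I}\ge2\gamma_n$. Since $C\varepsilon(t)<\gamma_n/2$, the min–max principle shows that exactly $d_{\mathcal I}$ eigenvalues of $I-\hat\Gamma_{\mathcal I}$ lie below $\gamma_n$. The event of Lemma 7 does not depend on $\mathcal I$, so this holds for all such groups at once. ∎

### A.6 Proof of Theorem 4

We hide one deviating source among the $K$. The Gaussian construction uses the classical second-moment method, as in Cai and Ma (2013). The heavy-tailed construction adapts the rare-atom argument from mean estimation (Devroye et al., 2016).

**Step 1: Reduction to one source.** We construct null laws $\mathsf P_k$ for $X_k$, all with the same single feature $u$. We also construct mixtures $\mathsf Q_k$ of laws whose single feature has absolute inner product at most $1-\eta$ with $u$. They will satisfy
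$$1+\chi^2(\mathsf Q_k,\mathsf P_k)\le\sqrt K.\tag{22}$$

Under $\mathsf P=\bigotimes_k\mathsf P_k$ we have $r_{\rm s}=1$. Obtain $\mathsf Q$ by replacing a uniformly chosen factor $\mathsf P_k$ with $\mathsf Q_k$. Every component of $\mathsf Q$ has $r_{\rm s}=0$. By independence,
$$\chi^2(\mathsf Q,\mathsf P)=K^{-2}\sum_k\chi^2(\mathsf Q_k,\mathsf P_k)\le(\sqrt K-1)/K\le1/4 .$$
The worst-case error is at least $(1-\mathrm{TV}(\mathsf Q,\mathsf P))/2$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. This is the stated bound.

The class $\mathcal P(\eta)$ grows as $\eta$ decreases, so it suffices to treat the two terms of the rate separately. Put $\ell=2\sqrt{c_0}$. A spike near $1+\ell$ over an identity bulk satisfies Assumption 3 for suitable $M,d_0$. This remains true if one bulk eigenvalue is lowered slightly.

**Step 2: The Gaussian term.** Let $\mathsf P_k$ be Gaussian with covariance $\Sigma_0=I+\ell e_1e_1^\top$. Let $v$ be uniform on $\{0\}\times\{\pm(p-1)^{-1/2}\}^{p-1}$, and put
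$$u_v=(1-\eta)e_1+sv,\qquad s^2=1-(1-\eta)^2\le2\eta .$$
Let $\mathsf Q_k$ be the mixture over $v$ of Gaussian samples with covariance $\Sigma_v=I+\ell u_vu_v^\top$. For bounded numbers $b_1,b_2,b_3$ not depending on $v$,
$$E_v:=\Sigma_0^{-1/2}(\Sigma_v-\Sigma_0)\Sigma_0^{-1/2}=b_1s(e_1v^\top+ve_1^\top)+s^2(b_2vv^\top-b_3e_1e_1^\top).$$

With $v'$ an independent copy of $v$, Gaussian integration gives
$$1+\chi^2(\mathsf Q_k,\mathsf P_k)=\mathbb E\det(I-E_vE_{v'})^{-n_k/2}.$$
The matrix $E_vE_{v'}$ has rank at most two, norm $O(s^2)$, and trace $2b_1^2s^2\langle v,v'\rangle+O(s^4)$. Also $\mathbb E\exp(x\langle v,v'\rangle)\le\exp\{x^2/(2(p-1))\}$. Therefore
$$1+\chi^2(\mathsf Q_k,\mathsf P_k)\le\mathbb E\exp\big(n_kb_1^2s^2\langle v,v'\rangle+Cn_ks^4\big)\le\exp(Cn\eta^2).$$
This proves (22) when $\eta\le c\sqrt{\log K/n}$.

**Step 3: The heavy-tailed term.** Let $\varrho=\log K/(4c_0^2n)$, which is small because $\log K\le cn$. Put
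$$\sigma^2=\frac{1-\varrho^{1-2/a}}{1-\varrho},\qquad\text{so that}\qquad1-\sigma^2\asymp\varrho^{1-2/a}.$$
Under $\mathsf P_k$, take $\Sigma=I+\ell uu^\top$ with $u=(e_1+e_2)/\sqrt2$. Let $w_2,\dots,w_p$ be standard Gaussian. Let $w_1$ be $N(0,\sigma^2)$ with probability $1-\varrho$, and a symmetric sign times $\varrho^{-1/a}$ otherwise. Then $w_1$ has mean zero, variance one and bounded $a$th moment.

Let $\mathsf Q_k$ be Gaussian with covariance
$$\Sigma'=\Sigma-(1-\sigma^2)\Sigma^{1/2}e_1e_1^\top\Sigma^{1/2}.$$
This is $\mathsf P_k$ conditioned on no atom occurring. Since $n_k\le c_0^2n$,
$$d\mathsf Q_k/d\mathsf P_k\le(1-\varrho)^{-n_k}\le\exp(2\varrho n_k)\le\sqrt K,$$
which gives (22).

The matrix $\Sigma'$ is the identity on the orthogonal complement of $e_1,e_2$. In the basis $u,\ (e_1-e_2)/\sqrt2$ of their span, it equals
$$\begin{pmatrix}1+\ell&0\\0&1\end{pmatrix}-\frac{1-\sigma^2}{2}\begin{pmatrix}1+\ell&\sqrt{1+\ell}\\\sqrt{1+\ell}&1\end{pmatrix}.$$
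Its leading eigenvector $u'$ makes an angle of order $1-\sigma^2$ with $u$. Hence $1-|\langle u,u'\rangle|\ge c(\log K/n)^{2-4/a}$, as required. ∎
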